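\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Over-parametrized deep logistic networks that overfit\\[1mm]
still generalize in a weak sense}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Kohler and Krzy\.zak (2019) showed that gradient descent makes a certain
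over-parametrized deep logistic network fit its training data, and that its
worst-case $L_2$ error does not tend to zero. We show that the error disappears
under averaging. Let the responses be bounded and let the regression function be
$(p,C)$-smooth on $[0,1]^d$, $d\ge2$. If the design density is bounded away from
zero and infinity, two statements hold for their estimate outside an event of
vanishing probability. First, its error, integrated against any fixed square
integrable function, has mean square $O(n^{-\min\{1,2p/d\}})$. This is the
parametric rate for $p\ge d/2$, and no estimate with the minimax $L_2$ rate
satisfies this bound. Second, a least squares fit to its predictions at
polynomially many unlabeled points attains the minimax rate $n^{-2p/(2p+d)}$. The
first statement also holds for interpolation with the Laplace kernel. For deeper
and wider networks of the same form, which again fit all well separated data, both
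statements hold for every design distribution up to a factor $n^\epsilon$, with
$d+1$ in place of $d$ in the first and with $p\ge1/2$ in the second.

\section{Introduction}
\label{se1}

Deep neural networks are often trained until they reproduce their training data,
noise included. What such a network has learned can be studied in nonparametric
regression with random design. We observe independent copies
$(X_1,Y_1),\dots,(X_n,Y_n)$ of an $\R^d\times\R$-valued random vector $(X,Y)$, and
we construct from them an estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$. Write
$\mu=\PROB_X$, $\langle f,g\rangle_\mu=\int fg\,d\mu$ and
$\|f\|_\mu^2=\langle f,f\rangle_\mu$. The usual criterion is the $L_2$ risk
\begin{equation}
\label{eq1}
\EXP\|m_n-m\|_\mu^2=\EXP\sup_{\|g\|_\mu\le1}\langle m_n-m,g\rangle_\mu^2 .
\end{equation}
For $(p,C)$-smooth $m$ its minimax rate is $n^{-2p/(2p+d)}$, see Stone (1982) and
Gy\"orfi et al.\ (2002). Over-parametrized networks come close to this rate if the
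parameters of gradient descent are chosen so that they do not overfit, see, e.g.,
Kohler (2025).

The known results on networks that do overfit are mostly negative when the
dimension is fixed. Kohler and Krzy\.zak (2019) proved that gradient descent nearly
minimizes the empirical risk of a large logistic network. Using a discrete design,
they deduced that its worst-case $L_2$ risk is at least $1/6$. For designs with a
density, Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al.\ (2023) proved
inconsistency of interpolation with the Laplace kernel, with Sobolev kernels and
with neural tangent kernels. Interpolating estimates with good rates have been
obtained from special kernels or activation functions, see Belkin, Rakhlin and
Tsybakov (2019) and Haas et al.\ (2023).

Experiments suggest that this is only half of the picture. Nakkiran and Bansal
(2020) observed that interpolating networks and kernel machines reproduce the label
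frequencies of subpopulations on new data, even if their test error is large. They
stated this as the feature calibration conjecture and proved it for the nearest
neighbor rule. Kaplun et al.\ (2022) showed that a teacher which behaves like a
sampler from the conditional distribution can be distilled into an accurate
student. For distillation in linear models see, e.g., Dang, Patil and Rinaldo
(2026). This raises two questions. At what rate are the averages of an overfitted
network correct? And can an optimal estimate be recovered from its predictions?

To make the first question precise we exchange the supremum and the expectation in
(\ref{eq1}). For a random function $f$ set
\[
\W(f)=\sup_{\|g\|_\mu\le1}\EXP\langle f,g\rangle_\mu^2 ,
\]
where $g$ is not random. We call $\W(m_n-m)$ the \emph{weak risk} of $m_n$. No
smoothness of $g$ is required. So the weak risk controls the error of the mean
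prediction on any fixed measurable subpopulation, and under any covariate shift
with a square integrable likelihood ratio. The choice $g=1$ shows that its worst
case cannot be of smaller order than $1/n$.

In this paper we show that the estimate of Kohler and Krzy\.zak, with their
parameters unchanged, attains this parametric rate for $p\ge d/2$. Here $d\ge2$,
the responses are bounded, the design density is bounded away from zero and
infinity, and an event of vanishing probability is excluded. Under the same
conditions, and for every $p>0$, a student that sees only the predictions of the
network attains the minimax $L_2$ rate. There are no logarithmic factors in these
bounds. For deeper and wider networks we obtain the parametric rate (if
$p\ge(d+1)/2$) and the minimax rate of the student (if $p\ge1/2$) for all designs,
up to a factor $n^\epsilon$. This includes the design of their counterexample.
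Finally we show that an estimate with optimal $L_2$ risk has a polynomially larger
weak risk than the overfitted network. All our networks operate in the kernel
regime (Jacot, Gabriel and Hongler (2018), Chizat, Oyallon and Bach (2019)).

It is classical that undersmoothing helps when functionals are estimated by
plugging in, see Bickel and Ritov (2003). For kernel ridge regression with a
penalty of order $1/n$ see Hirshberg, Maleki and Zubizarreta (2019). Our result for
general designs combines an argument of this kind with the fact that depth improves
the conditioning of the kernel matrix (Agarwal, Awasthi and Kale (2021), Liang and
Tran-Bach (2022)). The estimate of Kohler and Krzy\.zak needs a different argument.
It has no penalty, and the smallest eigenvalue of its kernel matrix is of the order
of the smallest distance between two design points. The main new tool is
Lemma~\ref{le3}, which shows that the optimal kernel quadrature weights at $n$
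random nodes have squared Euclidean norm of order $1/n$ in expectation. (On the
size of such weights see Karvonen, Kanagawa and S\"arkk\"a (2019).) Its proof turns
a single weight into an integral by leaving out one node, and bounds this integral
by a Hardy inequality whose constant does not depend on the other nodes.

We use the following notation. Throughout, $d\ge2$ and $\Omega=[0,1]^d$. The
Euclidean norm is $\|x\|$, the supremum norm is $\|x\|_\infty$, and $\dist$ refers
to the latter. For $y,z\in\R^n$ we set
$\langle y,z\rangle_n=\frac1n\sum_iy_iz_i$ and $\|y\|_n^2=\langle y,y\rangle_n$.
Where a vector is expected, a function $f$ stands for $(f(X_i))_i$, and
$\bY=(Y_i)_i$. With $q=\lceil p\rceil-1$, a function on $\R^d$ is $(p,C)$-smooth if
its partial derivatives of order $q$ exist and are H\"older continuous with
exponent $p-q$ and constant $C$. Kernels are symmetric and positive semidefinite,
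and $K\preceq K'$ means that $K'-K$ is a kernel. The letter $c$ denotes positive
constants which may change from line to line. They may depend on the fixed
parameters of a statement, but not on $n$, on $g$ or on the distribution within the
class considered.

The networks are defined in Section~\ref{se2}. Section~\ref{se3} contains the
results and Section~\ref{se4} the proofs.

\section{The over-parametrized network estimates}
\label{se2}

Let $\sigma(x)=1/(1+e^{-x})$. A \emph{block} $\phi(\theta,\cdot):\R^d\to[0,1]$ is a
fully connected network with $L-1$ layers of $k_0$ neurons, followed by a single
neuron in layer $L$. Each neuron applies $\sigma$ to an affine function of the
previous layer. The vector $\theta$ consists of the $J+1$ weights and biases of the
block, where $J=(L-2)(k_0^2+k_0)+k_0(d+2)$. The network is
\[
f_\bc(x)=a_0+\sum_{k=1}^{k_n}a_k\cdot\phi(\theta_k,x),
\qquad \bc=(a_0,\dots,a_{k_n},\theta_1,\dots,\theta_{k_n}).
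\]
In $\bc^{(0)}$ all $a_k$ are zero. The components of the $\theta_k$ are uniformly
distributed on $[-B_n,B_n]$, independently of each other and of the data. All
weights are trained by
\[
\bc^{(t+1)}=\bc^{(t)}-\lambda_n\cdot(\nabla F_n)(\bc^{(t)}),
\qquad F_n(\bc)=\|f_\bc-\bY\|_n^2,
\]
and the estimate is $m_n=f_{\bc^{(t_n)}}$. Kohler and Krzy\.zak (2019) fix
$k_0\ge2d$ and $L\ge2$ and take
\begin{equation}
\label{eq2}
B_n=n^4,\quad k_n=n^{5J+7},\quad \lambda_n=n^{-(8J+16L+15)},\quad
t_n=2n^{8J+16L+17}.
\end{equation}

We also define a \emph{distilled estimate} $\hat m_n$. Let $X_1',\dots,X_N'$,
$N\ge n^5$, be copies of $X$, independent of each other and of everything above.
Let $V$ be the space of piecewise polynomials of degree at most $q$ on the
partition of $\Omega$ into $\lceil n^{1/(2p+d)}\rceil^d$ congruent cubes. Then
$\hat m_n$ is a minimizer of
\[
\sum_{j=1}^N|f(X_j')-m_n(X_j')|^2
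\]
over $f\in V$, truncated to $[-1,1]$. It uses the sample only through the
predictions of $m_n$.

\section{Main results}
\label{se3}

Let $\D^{(p,C)}$ be the class of distributions of $(X,Y)$ such that $X\in\Omega$
and $|Y|\le1$ a.s., and $m$ is $(p,C)$-smooth with $|m|\le1$ on $\Omega$. For
$A\ge1$ let $\D_A^{(p,C)}$ be the subclass in which $X$ has a density with values
in $[1/A,A]$ on $\Omega$.

We begin with kernel interpolation. Let $K_0(x,z)=e^{-\|x-z\|}$. A kernel $K$ on
$\Omega$ is of \emph{Laplace type} if $c^{-1}K_0\preceq K\preceq cK_0$ for some
$c$. For $y\in\R^n$ let $I_ny$ be the function in the span of
$K(\cdot,X_1),\dots,K(\cdot,X_n)$ which takes the value $y_i$ at $X_i$ for all $i$.

\begin{theorem}
\label{th1}
Let $K$ be of Laplace type and let $X$ have a density on $\Omega$ with values in
$[1/A,A]$.

\noindent
\textbf{a)} For $p,C>0$, $n\ge2$ and every distribution in $\D_A^{(p,C)}$,
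\[
\W(I_n\bY-m)\le c\cdot n^{-\min\{1,2p/d\}}.
\]
\textbf{b)} If we assume only $\EXP Y^2<\infty$, then
$\sup_{\|g\|_\mu\le1}\EXP|\langle I_n\bY-m,g\rangle_\mu|\to0$.
\end{theorem}

The next theorem gives the same rate for the network.

\begin{theorem}
\label{th2}
Let $p,C>0$, $A\ge1$, $k_0\ge2d$ and $L\ge2$, and define $m_n$ with the parameters
(\ref{eq2}). For sufficiently large $n$ and every distribution in $\D_A^{(p,C)}$
there is an event $E_n$, determined by $X_1,\dots,X_n$ and $\bc^{(0)}$, such that
$\PROB(E_n^c)\le c\cdot n^{-1/5}$ and
\[
\W\big((m_n-m)\cdot1_{E_n}\big)\le c\cdot n^{-\min\{1,2p/d\}}.
\]
\end{theorem}

If the blocks are deep and wide, no condition on the design is needed.

\begin{theorem}
\label{th3}
Let $p,C>0$ and $\epsilon\in(0,1)$, let $L\in\N$ satisfy $2^L\ge128/\epsilon$, and
define $m_n$ with
\[
k_0=n^{6\cdot4^L},\quad B_n=k_0^2,\quad k_n=k_0^{4L},\quad
\lambda_n=\frac1{4k_n},\quad t_n=\lceil n^{1+\epsilon/4}\rceil .
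\]
Then the following holds for sufficiently large $n$.

\noindent
\textbf{a)} Fix data in $\Omega\times[-1,1]$ such that
$\|X_i-X_j\|_\infty\ge(n+1)^{-3}$ whenever $X_i\ne X_j$. With probability at least
$1-1/n$ over $\bc^{(0)}$,
\[
\|m_n-\bY\|_n^2\le\min_{f:\R^d\to\R}\|f-\bY\|_n^2+\frac1{n\log n}.
\]
\textbf{b)} For every distribution in $\D^{(p,C)}$,
\[
\W(m_n-m)\le c\cdot n^{\epsilon-\min\{1,2p/(d+1)\}}.
\]
\end{theorem}

\noindent
\textbf{Remark 1.} Part a) is the property from which Kohler and Krzy\.zak derive
their lower bound, and their counterexample applies here as well. In it $X$ is
uniform on $\{(k/n,0,\dots,0):1\le k\le n\}$ and $Y$ is an independent random sign,
so $m=0$. The atoms observed exactly once have expected total mass
$(1-1/n)^{n-1}\ge1/e$, and a) gives $|m_n|\ge1-(\log n)^{-1/2}$ on them. Hence the
$L_2$ risk exceeds $1/3$ for large $n$. For the same distribution the weak risk is
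at most $c\cdot n^{\epsilon-1}$.

\medskip
Distillation turns these estimates into estimates with small $L_2$ risk.

\begin{corollary}
\label{co1}
\textbf{a)} In the setting of Theorem~\ref{th2} we have for every $p>0$
\[
\EXP\big\{\|\hat m_n-m\|_\mu^2\cdot1_{E_n}\big\}\le c\cdot n^{-2p/(2p+d)} .
\]
\textbf{b)} In the setting of Theorem~\ref{th3} we have for $p\ge1/2$
\[
\sup_{(X,Y)\in\D^{(p,C)}}\EXP\|\hat m_n-m\|_\mu^2\le c\cdot n^{\epsilon-2p/(2p+d)} .
\]
\end{corollary}

Our last result shows that a small weak risk has to be paid for in $L_2$. It is a
regression version of the trade-off between integrated bias and variance which
Derumigny and Schmidt-Hieber (2023) proved in the white noise model. A related
impossibility result is due to Bickel and Ritov (2003).

\begin{theorem}
\label{th4}
For $p,C>0$ there are $\omega_0,c>0$ with the following property. Let
$0<\omega\le\omega_0$, and let $m_n$ be any estimate with $\W(m_n-m)\le\omega$ for
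all distributions in $\D_1^{(p,C)}$. Then
\[
\sup_{(X,Y)\in\D_1^{(p,C)}}\EXP\|m_n-m\|_\mu^2\ge c\cdot\frac{\omega^{-d/(2p)}}{n}.
\]
\end{theorem}

\noindent
\textbf{Remark 2.} By Theorem~\ref{th4}, an estimate with the minimax $L_2$ rate
has worst-case weak risk of order at least $n^{-2p/(2p+d)}$. For every $p$ this
exceeds the bounds of Theorems~\ref{th1} and \ref{th2} by a power of $n$. For
$p\le d/2$, every estimate which satisfies the bound of Theorem~\ref{th1}~a) has
worst-case $L_2$ risk bounded away from zero.

\medskip
\noindent
\textbf{Remark 3.} Our results concern means of the real-valued prediction. They
give a regression form of feature calibration, but not the conjecture of Nakkiran
and Bansal for thresholded predictions. We make no claim for the parameters
(\ref{eq2}) under arbitrary designs. The sizes of the networks and of the unlabeled
sample have not been optimized.

\section{Proofs}
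\label{se4}

For a kernel $K$ we write $K_x=K(\cdot,x)$ and denote its reproducing kernel
Hilbert space by $H$. Then $I_ny$ is the interpolant of smallest $H$-norm, and on
$H$ the map $I_n$ is the orthogonal projection onto the span of the $K_{X_i}$. We
set $\xi_i=Y_i-m(X_i)$ and $s=(d+1)/2$.

\subsection{Proof of Theorem \ref{th1}}

The Fourier transform of $e^{-\|x\|}$ is a multiple of $(1+\|z\|^2)^{-s}$. So for a
kernel of Laplace type $H$ is the Sobolev space $H^s(\Omega)$ (cf.\ Wendland
(2005), Chapter 10), and $\|u\|_H^2$ is equivalent to
$\int_\Omega u^2dx+|u|_\Omega^2$. Here, for a cube $Q$,
\[
|u|_Q^2=\sum_{|\alpha|=s}\int_Q|\partial^\alpha u|^2dx
\quad\mbox{or}\quad
|u|_Q^2=\sum_{|\alpha|=d/2}\int_Q\int_Q
\frac{|\partial^\alpha u(x)-\partial^\alpha u(z)|^2}{\|x-z\|^{d+1}}\,dx\,dz
\]
for odd or even $d$, respectively. Rescaling a cube of side $h$ to $\Omega$
multiplies $|u|_Q^2$ by $h$. If almost every point lies in at most $k$ cubes of a
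family of subcubes of $\Omega$, then $\sum_Q|u|_Q^2\le k|u|_\Omega^2$. We use two
standard facts. The first is the Sobolev embedding
$H^s(\Omega)\subseteq W^{1,2d}(\Omega)\subseteq C(\Omega)$. The second is the
Bramble--Hilbert lemma (Dupont and Scott (1980)), by which for each $u\in H$ there
is a polynomial $P$ of degree at most $d$ with
$\sup_\Omega|u-P|\le c|u|_\Omega$.

Fix an integer $\ell\ge2$ such that every polynomial $P$ of degree at most $d$
oscillates by at most $\frac12\sup_\Omega|P|$ on each subcube of $\Omega$ of side
$1/\ell$. Given a finite set $S$, we call a cube \emph{full} if each of its
$\ell^d$ congruent subcubes meets $S$.

\begin{lemma}
\label{le1}
Let $u\in H$ vanish on a finite set $S\subseteq\Omega$, and let $Q\subseteq\Omega$
be a closed cube of side $h$. The following holds with $c$ depending only on $d$.

\noindent
\textbf{a)} If $Q$ is full, then $\int_Qu^2dx\le c\,h^{d+1}|u|_Q^2$.

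\noindent
\textbf{b)} If $S\cap Q\ne\emptyset$, then
\[
\int_Q\frac{u(x)^2}{\dist(x,S\cap Q)^2}\,dx
\le c\,h^{d-1}|u|_Q^2+c\,h^{-2}\int_Qu^2dx .
\]
\end{lemma}

\pf By scaling we may assume $Q=\Omega$.

a) Take $P$ from the Bramble--Hilbert lemma. Since $\Omega$ is full,
$\sup_\Omega|P|\le2\max_S|P|=2\max_S|P-u|\le c|u|_\Omega$. Hence
$\sup_\Omega|u|\le c|u|_\Omega$.

b) We use the maximal function proof of Hardy's inequality (cf.\ Haj{\l}asz
(1999)). Let $\delta=\dist(x,S)$ and $t=3d/2$. Some cube $Q'\subseteq\Omega$ of
side $\delta$ contains both $x$ and a point of $S$. Since $t>d$, Morrey's
inequality gives
\[
\frac{|u(x)|}{\delta}\le c\Big(\delta^{-d}\int_{Q'}\|\nabla u\|^t\Big)^{1/t}
\le c\,\big(\mathcal M(\|\nabla u\|^t1_\Omega)(x)\big)^{1/t},
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. This operator is
bounded on $L_{4/3}$. So the $L_{2d}(\Omega)$ norm of the left-hand side is at most
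$c\|\nabla u\|_{L_{2d}(\Omega)}$. The $L_2(\Omega)$ norm is not larger, and the
Sobolev embedding completes the proof.
\eop

For distinct points $X_1,\dots,X_n\in\Omega$ set
$r_i=\min_{j\ne i}\|X_i-X_j\|_\infty$. Fix a smooth $\varphi:\R^d\to[0,1]$ with
$\varphi(0)=1$ and support in $(-1/2,1/2)^d$. For $0<h_i\le r_i$ the functions
$\varphi_i=\varphi((\cdot-X_i)/h_i)$ have disjoint supports, and
$\varphi_i(X_j)=1_{\{i=j\}}$. Such bumps were used in the same way by Rakhlin and
Zhai (2019).

\begin{lemma}
\label{le2}
\textbf{a)} For $y\in\R^n$ and $u\in H$,
\[
\|I_ny\|_H^2\le c\sum_iy_i^2/r_i
\quad\mbox{and}\quad
\sum_ih_i\langle u,\varphi_i\rangle_H^2\le c\|u\|_H^2 .
\]
\textbf{b)} If $I_ny=\sum_iw_iK_{X_i}$ and $y'=(y_1,\dots,y_{n-1})$, then
\[
c^{-1}|w_n|\,r_n\le|y_n-(I_{n-1}y')(X_n)|\le c\,|w_n|\,r_n .
\]
\end{lemma}

\pf a) Scaling gives $\|\varphi_i\|_H^2\le c/h_i$. At most two of the $\varphi_i$
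contribute to any value of an integrand in the Sobolev norm. Hence
$\|\sum_iy_i\varphi_i\|_H^2\le c\sum_iy_i^2/h_i$. The first claim follows with
$h_i=r_i$. For the second, take $y_i=h_i\langle u,\varphi_i\rangle_H$ and apply the
Cauchy--Schwarz inequality to $\langle u,\sum_iy_i\varphi_i\rangle_H$.

b) Set $k=K_{X_n}-I_{n-1}K_{X_n}$. Since $I_{n-1}y'=I_{n-1}(I_ny)$, we have
$I_ny-I_{n-1}y'=w_nk$. Moreover $k(X_n)=\|k\|_H^2$. If $X_j$ is a nearest neighbor
of $X_n$, then $\|k\|_H^2\le\|K_{X_n}-K_{X_j}\|_H^2\le c\,r_n$, because
$K\preceq cK_0$. On the other hand, with $h_n=r_n$,
$1=\langle\varphi_n,k\rangle_H\le c\,r_n^{-1/2}\|k\|_H$.
\eop

Now fix $g$ with $\|g\|_\mu\le1$, and let $G\in H$ be defined by
$\langle u,G\rangle_H=\langle u,g\rangle_\mu$ for all $u\in H$. Write
\[
I_nG=\sum_{i=1}^nw_iK_{X_i}\quad\mbox{and}\quad v_n=G-I_nG .
\]
The function $v_n$ vanishes at $X_1,\dots,X_n$. For $y\in\R^n$ and $u\in H$ we have
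\begin{equation}
\label{eq3}
\langle I_ny,g\rangle_\mu=\sum_{i=1}^nw_iy_i
\quad\mbox{and}\quad
\langle I_nu-u,g\rangle_\mu=-\langle u,v_n\rangle_H .
\end{equation}

\begin{lemma}
\label{le3}
Under the assumptions of Theorem~\ref{th1} on $K$ and $X$,
\[
\EXP\|v_n\|_H^2\le c\cdot n^{-1-1/d}\quad(n\ge1)
\qquad\mbox{and}\qquad
\EXP\sum_{i=1}^nw_i^2\le\frac cn\quad(n\ge2).
\]
\end{lemma}

\pf In the \emph{first step of the proof} we bound $v_n$. As in Krieg and
Sonnleitner (2024), a local mesh size avoids logarithmic factors. Let
$S=\{X_1,\dots,X_n\}$. Starting from $\Omega$, split a cube into its $2^d$ dyadic
children whenever all of them are full. This ends with a partition whose cubes are
all full, unless the partition is $\{\Omega\}$. Let $\eta(x)$ be the side of the
cube containing $x$. Lemma~\ref{le1}~a) gives
$\int v_n^2\eta^{-d-1}d\mu\le c\|v_n\|_H^2$, and this is trivial for the partition
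$\{\Omega\}$. Since $\|v_n\|_H^2=\langle v_n,g\rangle_\mu$, the Cauchy--Schwarz
inequality yields
\[
\|v_n\|_H^2\le c\int g^2\eta^{d+1}d\mu .
\]
If $\eta(x)=2^{-j}$, then one of the $(2\ell)^d$ congruent subcubes of the dyadic
cube of side $2^{-j}$ containing $x$ misses $S$. Therefore
\[
\EXP\,\eta(x)^{d+1}\le\sum_{j\ge0}2^{-j(d+1)}(2\ell)^d
\exp\Big(-\frac{n2^{-jd}}{A(2\ell)^d}\Big)\le c\cdot n^{-1-1/d},
\]
which proves the first claim.

In the \emph{second step} we bound a weighted sum of the $w_i^2$. Set
$h=1/\lceil n^{1/d}\rceil\le1/2$ and $h_i=\min\{r_i,h\}$. Then
\[
w_i=\langle I_nG,\varphi_i\rangle_H
=\langle\varphi_i,g\rangle_\mu-\langle v_n,\varphi_i\rangle_H .
\]
The supports of the $\varphi_i$ are disjoint and have $\mu$-measure at most $Ah^d$,
so $\sum_i\langle\varphi_i,g\rangle_\mu^2\le Ah^d$. By Lemma~\ref{le2}~a),
$\sum_ih_iw_i^2\le2Ah^{d+1}+c\|v_n\|_H^2$. The first step and exchangeability give
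\begin{equation}
\label{eq4}
\EXP\{h_nw_n^2\}\le c\,h^{d+1}/n\le c\,h/n^2 .
\end{equation}
In particular $\EXP\{w_n^21_{\{r_n\ge h\}}\}\le c/n^2$.

In the \emph{third step} we treat nodes with a close neighbor. Now let
$S=\{X_1,\dots,X_{n-1}\}$, $\delta(x)=\dist(x,S)$ and $v=v_{n-1}$. Then
$r_n=\delta(X_n)$, and $X_n$ is independent of $v$ and $\delta$. By
Lemma~\ref{le2}~b), $|v(X_n)|$ and $|w_n|r_n$ agree up to constant factors. We use
this in both directions, together with the two bounds on the density:
\begin{align}
\EXP\{w_n^21_{\{r_n<h\}}\}&\le c\,\EXP\int_{\{\delta<h\}}\frac{v^2}{\delta^2}\,dx,
\label{eq5}\\
\EXP\int_{\{\delta\le2h\}}v^2dx&\le c\,\EXP\{w_n^2r_n^21_{\{r_n\le2h\}}\}
\le c\,h\,\EXP\{h_nw_n^2\}\le\frac{c\,h^2}{n^2}.
\label{eq6}
\end{align}
Consider the cubes in $\Omega$ of side $2h$ with vertices in $h\mathbb Z^d$ which
meet $S$. They are contained in $\{\delta\le2h\}$, and almost every point lies in
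at most $2^d$ of them. If $\delta(x)<h$, then one of them contains both $x$ and a
point of $S$ nearest to $x$. Summing Lemma~\ref{le1}~b) over these cubes gives
\[
\int_{\{\delta<h\}}\frac{v^2}{\delta^2}\,dx
\le c\,h^{d-1}\|v\|_H^2+c\,h^{-2}\int_{\{\delta\le2h\}}v^2dx .
\]
By the first step and (\ref{eq6}), the right-hand side has expectation at most
$c\,h^{2d}+c/n^2\le c/n^2$. With (\ref{eq5}) and the second step we get
$\EXP w_n^2\le c/n^2$. Exchangeability gives the second claim.
\eop

\begin{lemma}
\label{le4}
Let $m$ be $(p,C)$-smooth with $|m|\le1$ on $\Omega$, and let $0<\bar p\le p$ and
$\bar p<s$. For $h\in(0,1]$ there is $m_h\in H^s(\Omega)$ with
\[
\sup_\Omega|m-m_h|\le c\,h^{\bar p}
\quad\mbox{and}\quad
\|m_h\|_{H^s(\Omega)}^2\le c\,h^{2\bar p-d-1}.
\]
\end{lemma}

\pf The Taylor polynomial of $m$ of degree $q$ at the origin is bounded on
$\Omega$, so its coefficients are bounded. Hence the derivatives of $m$ up to order
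$q$ are bounded on $[-1,2]^d$. After multiplication by a smooth cutoff we may
assume that $m$ is supported in this cube and is $(\bar p,c)$-smooth. Let $\chi$ be
smooth and compactly supported, with integral one and vanishing moments of orders
$1,\dots,\lceil\bar p\rceil$. Let $u_j$ be the convolution of $m$ with
$2^{jd}\chi(2^j\cdot)$. Taylor's formula gives $|m-u_j|\le c2^{-j\bar p}$, and
$|\partial^\alpha(u_{j+1}-u_j)|\le c2^{j(|\alpha|-\bar p)}$ for $|\alpha|\le d+1$.
Interpolation between $L_2$ and $H^{d+1}$ yields
$\|u_{j+1}-u_j\|_{H^s}\le c2^{j(s-\bar p)}$. Take $m_h=u_j$ with
$j=\lceil\log_2(1/h)\rceil$ and sum the geometric series.
\eop

\noindent
\textbf{Proof of Theorem \ref{th1}.} a) Apply Lemma~\ref{le4} with
$\bar p=\min\{p,d/2\}$ and $h=n^{-1/d}$. By (\ref{eq3}),
\[
\langle I_n\bY-m,g\rangle_\mu
=\sum_iw_i\xi_i+\sum_iw_i(m-m_h)(X_i)-\langle m_h,v_n\rangle_H
+\langle m_h-m,g\rangle_\mu .
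\]
Given the design, the $\xi_i$ are independent and centered, with variance at most
one. So Lemma~\ref{le3} gives
\begin{equation}
\label{eq7}
\W(I_n\xi)\le c/n .
\end{equation}
The second term has mean square at most $c\,nh^{2\bar p}\,\EXP\sum_iw_i^2$, and the
third has mean square at most $c\,h^{2\bar p-d-1}\EXP\|v_n\|_H^2$. By
Lemma~\ref{le3} both are at most $c\,h^{2\bar p}$, and so is the square of the
fourth term. This proves a).

b) Let $\eta>0$. Truncating $Y$ and approximating $m$ by a polynomial $u$, we can
write $Y=u(X)+\xi'+Y'$. Here $\xi'$ is bounded, $\EXP\{\xi'|X\}=0$, and
$\EXP|Y'|^2\le\eta^2$, which implies $\|u-m\|_\mu\le\eta$. Then
\[
\langle I_n\bY-m,g\rangle_\mu=\sum_iw_i\xi_i'-\langle u,v_n\rangle_H
+\sum_iw_iY_i'+\langle u-m,g\rangle_\mu .
\]
By Lemma~\ref{le3} the first two terms tend to zero in mean square, uniformly in
$g$. The expected modulus of the third is at most
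$(\EXP\sum_iw_i^2)^{1/2}(n\eta^2)^{1/2}\le c\eta$. The modulus of the fourth is at
most $\eta$. Let $\eta\to0$.
\eop

\subsection{Proof of Theorem \ref{th2}}

We first compare the network with gradient descent for a fixed kernel. Set
$\gamma=2\lambda_nk_n$, $T=\gamma t_n$ and
\[
\hat K(x,z)=\frac1{k_n}\Big(1+\sum_{k=1}^{k_n}
\phi(\theta_k^{(0)},x)\,\phi(\theta_k^{(0)},z)\Big).
\]
By the chain rule, for $x\in\Omega$ and $\|\theta\|_\infty\le B_n+1$ the sum of the
absolute values of the components of $\nabla_\theta\phi(\theta,x)$ is at most
\[
\Lambda=(J+1)\cdot(k_0(B_n+1))^{L-1}.
\]
Let $K$ be a kernel with $K(x,x)\le2$, and assume $\gamma\le1/2$. Let
$\bK=(K(X_i,X_j)/n)_{i,j}$ and $\bM=\mathbf I-\gamma\bK$. The eigenvalues of $\bM$
lie in $[0,1]$. Define
\[
(U_ty)(x)=\gamma\sum_{j<t}\langle K_x,\bM^jy\rangle_n .
\]
The vector of values of $U_ty$ at the design points is $(\mathbf I-\bM^t)y$. Let
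$\tau\ge1$ satisfy $\tau\ge\min\{T,1/\lambda_{\min}(\bK)\}$, so that
$\gamma\sum_{j<t_n}\|\bM^j\|\le\tau$. For $t\le t_n$ we then have
\begin{equation}
\label{eq8}
\|U_ty\|_n\le\|y\|_n,\qquad
\|U_ty\|_H^2=\Big\langle\gamma\sum_{j<t}\bM^jy,(\mathbf I-\bM^t)y\Big\rangle_n
\le\tau\|y\|_n^2 .
\end{equation}

\begin{lemma}
\label{le5}
Let the data lie in $\Omega\times[-1,1]$ and set
$\Delta(x)=\|\hat K_x-K_x\|_n+12\Lambda^2\tau^2/k_n^2$. If
$\tau\|\Delta\|_n\le1/2$, then for all $x\in\Omega$
\[
|m_n(x)|\le4\tau\quad\mbox{and}\quad
|m_n(x)-(U_{t_n}\bY)(x)|\le2\tau\Delta(x)+3\tau^{3/2}\|\Delta\|_n .
\]
\end{lemma}

\pf Write $f_t=f_{\bc^{(t)}}$, $e_t=\bY-f_t\in\R^n$ and
$R_t=\gamma\sum_{j<t}\|e_j\|_n$. One step of gradient descent adds
\[
\frac{\gamma}{k_n}\langle e_t,\phi(\theta_k^{(t)},\cdot)\rangle_n
\ \mbox{ to } a_k,
\qquad
\frac{\gamma}{k_n}a_k^{(t)}\langle e_t,\nabla_\theta\phi(\theta_k^{(t)},\cdot)\rangle_n
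\ \mbox{ to } \theta_k ,
\]
where $\phi$ is replaced by $1$ for $a_0$. We show $R_t\le2\tau$ for $t\le t_n$ by
induction, starting from $R_0=0$.

Assume $R_t\le2\tau$. Then $|a_k^{(j)}|\le2\tau/k_n$ for $j\le t$. Successively for
$j<t$ we get
\[
\|\theta_k^{(j+1)}-\theta_k^{(j)}\|_\infty\le\gamma\|e_j\|_n\frac{2\tau\Lambda}{k_n^2},
\qquad
\|\theta_k^{(j+1)}-\theta_k^{(0)}\|_\infty\le\frac{4\tau^2\Lambda}{k_n^2}\le1 .
\]
For $j<t$ write
\[
f_{j+1}-f_j=\sum_{k\ge0}(a_k^{(j+1)}-a_k^{(j)})\phi(\theta_k^{(j)},\cdot)
+\sum_{k\ge1}a_k^{(j+1)}\big(\phi(\theta_k^{(j+1)},\cdot)-\phi(\theta_k^{(j)},\cdot)\big).
\]
At $x$, the first sum differs from $\gamma\langle\hat K_x,e_j\rangle_n$ by at most
$8\gamma\|e_j\|_n\Lambda^2\tau^2/k_n^2$. The second sum is bounded by
$4\gamma\|e_j\|_n\Lambda^2\tau^2/k_n^2$. Hence
\begin{equation}
\label{eq9}
f_{j+1}(x)-f_j(x)=\gamma\langle K_x,e_j\rangle_n+\gamma\zeta_j(x),
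\qquad|\zeta_j(x)|\le\Delta(x)\|e_j\|_n .
\end{equation}
Consequently $e_j=\bM^j\bY-\gamma\sum_{i<j}\bM^{j-1-i}\zeta_i$ for $j\le t$. If
$t<t_n$, this gives $R_{t+1}\le\tau+\tau\|\Delta\|_nR_t\le2\tau$, which completes
the induction.

The bound on the $a_k$ yields $|m_n|\le4\tau$. Inserting the formula for $e_j$ into
(\ref{eq9}) and summing, we get
\[
m_n=U_{t_n}\bY+\gamma\sum_{j<t_n}(\zeta_j-U_{t_n-1-j}\zeta_j).
\]
By (\ref{eq8}), $|(U_ty)(x)|\le\sqrt{2\tau}\|y\|_n$. Together with
$R_{t_n}\le2\tau$ this gives the second claim.
\eop

Let $\phi^*$ be the block in which $\sigma$ is replaced by $1_{(0,\infty)}$. With
$\theta$ distributed as at initialization, set
\[
K^*(x,z)=\EXP\{\phi^*(\theta,x)\phi^*(\theta,z)\}.
\]
Let $\rho(x,z)$ be the probability that a given neuron in the first layer of
$\phi^*$ takes the same value at $x$ and $z$. Neither $K^*$ nor $\rho$ depends on
$B_n$.

\begin{lemma}
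\label{le6}
\textbf{a)} For $x,z\in\Omega$ and $k_0B_n\ge4$, with $c$ depending only on $L$,
\[
\EXP|\hat K(x,z)-K^*(x,z)|^2
\le c\Big(\frac{k_0\log(k_0B_n)}{B_n}\Big)^2+\frac c{k_n}.
\]
\textbf{b)} $\rho$ is a kernel of Laplace type.

\noindent
\textbf{c)} For fixed $k_0$ and $L\ge2$, $K^*$ is of Laplace type.
\end{lemma}

\pf a) Let $b=1+\log(k_0B_n)$. Conditioning on everything except its bias, we see
that the argument of a given neuron of $\phi^*(\theta,x)$ lies in $[-b,b]$ with
probability at most $b/B_n$. Suppose this happens for no neuron. By induction over
the layers, the arguments of corresponding neurons of $\phi$ and $\phi^*$ then
differ by at most $1$, and their values differ by at most $e^{1-b}=1/(k_0B_n)$.
Hence $\EXP|\phi(\theta,x)-\phi^*(\theta,x)|\le(Lk_0b+1)/B_n$. The claim follows,
because $\hat K(x,z)-1/k_n$ is an average of $k_n$ independent variables with
values in $[0,1]$.

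b) Let $(w,w_0)$ be uniform on $[-1,1]^{d+1}$, let
$o(x)=\operatorname{sign}(w^Tx+w_0)$, and set $\kappa(x,z)=\EXP\{o(x)o(z)\}$. Then
$\rho=(1+\kappa)/2$. For a finitely supported signed measure $\nu$ on $\Omega$ write
$\|\nu\|_K^2=\iint K\,d\nu\,d\nu$. We must show that $\|\nu\|_\rho$ and
$\|\nu\|_{K_0}$ are equivalent. Both dominate a multiple of $|\nu(\Omega)|$,
because the constants belong to both Hilbert spaces. After subtracting a point mass
at the origin we may therefore assume $\nu(\Omega)=0$.

The pair $(\vartheta,t)=(w,-w_0)/\|w\|$ has a density proportional to
$\max\{\|\vartheta\|_\infty,|t|\}^{-d-1}$ on the product of the unit sphere and
$\R$. This density is bounded away from zero and infinity for $|t|\le\sqrt d$. For
other $t$ we have $\nu\{x:\vartheta^Tx>t\}=0$. So $\|\nu\|_\rho^2$ is equivalent to
\[
\iint\big(\nu\{x:\vartheta^Tx>t\}\big)^2dt\,d\vartheta
=c\int_{\R^d}|\hat\nu(z)|^2\|z\|^{-d-1}dz ,
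\]
where we used Plancherel's identity in $t$ and polar coordinates. On the other
hand, $\|\nu\|_{K_0}^2=c\int|\hat\nu(z)|^2(1+\|z\|^2)^{-s}dz$. The second weight is
smaller than the first, and the two are comparable for $\|z\|\ge1$. For
$\|z\|\le1$ the function $x\mapsto e^{-iz^Tx}-1$ has $H^s(\Omega)$ norm at most
$c\|z\|$, so $|\hat\nu(z)|\le c\|z\|\,\|\nu\|_{K_0}$. Since $\|z\|^{1-d}$ is
integrable near zero, b) follows.

c) We have $\phi^*(\theta,x)=\Phi(o_1(x),\dots,o_{k_0}(x))$. Here the $o_j$ are
independent copies of $o$, and $\Phi:\{-1,1\}^{k_0}\to\{0,1\}$ is determined by the
later layers. Expand $\Phi$ as a multilinear polynomial with coefficients $\Phi_I$.
Since $\EXP\,o(x)=0$,
\[
K^*=\sum_{j=0}^{k_0}\beta_j\kappa^j,\qquad\beta_j=\EXP\sum_{|I|=j}\Phi_I^2 .
\]
With positive probability the first neuron of each later layer copies the first
neuron of the layer before it. In that case $\Phi=(1+o_1)/2$. Hence
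$\beta_0,\beta_1>0$ and $K^*\succeq c\rho$. Conversely, $1\preceq cK_0$ and
$\kappa\preceq cK_0$ by b). Schur's product theorem gives
$\kappa^j\preceq c^jK_0^j$, and a comparison of Fourier transforms gives
$K_0^j\preceq jK_0$ for $j\ge1$.
\eop

\noindent
\textbf{Proof of Theorem \ref{th2}.} We use $K=K^*$. By (\ref{eq2}),
$\gamma\le1/2$ and $T=4n^2k_n$. If $\min_ir_i\ge n^{-5/4}$, then
Lemma~\ref{le2}~a) shows
\begin{equation}
\label{eq10}
\langle y,\bK^{-1}y\rangle_n=\|I_ny\|_H^2\le\tau\|y\|_n^2
\quad\mbox{with}\quad\tau=c\cdot n^{9/4}.
\end{equation}
So this $\tau$ is admissible in Lemma~\ref{le5}. Define $\Delta$ with it, and set
\[
E_n=\Big\{\min_ir_i\ge n^{-5/4},\quad\|\Delta\|_n+\|\Delta\|_\mu\le n^{-31/8}\Big\}.
\]
We have $\Lambda\le c\,n^{4L-4}$. Since $J\ge4L$, also $k_n\ge n^{20L+7}$. Thus
Lemma~\ref{le6}~a) gives
$\EXP\{\|\Delta\|_n^2+\|\Delta\|_\mu^2\}\le c\,n^{-8}(\log n)^2$. The union bound
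and Markov's inequality yield
\[
\PROB(E_n^c)\le c\,n^{2-5d/4}+c\,n^{-1/4}(\log n)^2\le c\,n^{-1/5}.
\]
For large $n$, Lemma~\ref{le5} applies on $E_n$ and gives
$\|m_n-U_{t_n}\bY\|_\mu\le c\,n^{27/8-31/8}$. Furthermore,
$I_n\bY-U_{t_n}\bY=I_n(\bM^{t_n}\bY)$, and by (\ref{eq10}) this function is bounded
by $\sqrt\tau e^{-T/\tau}$. Hence
\begin{equation}
\label{eq11}
\|m_n-I_n\bY\|_\mu^2\le c/n\quad\mbox{on }E_n .
\end{equation}
The assertion follows from Lemma~\ref{le6}~c) and Theorem~\ref{th1}~a).
\eop

\subsection{Proof of Theorem \ref{th3}}

Set $\psi(t)=\frac12+\frac1\pi\arcsin t$, $\rho_1=\rho$ and
$\rho_{r+1}=\psi(\rho_r)$. These are the iterated kernels of Cho and Saul (2009).
In this subsection $K=\rho_L/2$. The Taylor coefficients of $\psi$ are nonnegative
and sum to one, and $\psi'>0$. Therefore
\begin{equation}
\label{eq12}
\rho_L=\sum_{j\ge0}\beta_j\rho^j\quad\mbox{with}\quad
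\beta_j\ge0,\quad\sum_j\beta_j=1,\quad\beta_1>0,
\end{equation}
where the $\beta_j$ are now the Taylor coefficients of the $(L-1)$-fold iterate of
$\psi$.

\begin{lemma}
\label{le7}
\textbf{a)} $|K^*(x,z)-K(x,z)|\le c\,k_0^{-4^{-L}}$ for $x,z\in\Omega$, with $c$
depending only on $L$.

\noindent
\textbf{b)} For large $n$, the matrix of values of $K$ at no more than $n$ points of
$\Omega$ with mutual distances at least $(n+1)^{-3}$ has smallest eigenvalue at
least $c\,n^{-\epsilon/8}$.
\end{lemma}

\pf a) For $r<L$ let $\hat\rho_r(x,z)$ be twice the fraction of neurons in layer
$r$ of $\phi^*$ which equal one at both $x$ and $z$. Set
$\eta_r=\sup_{x,z}\EXP|\hat\rho_r(x,z)-\rho_r(x,z)|$. Then $\eta_1\le k_0^{-1/2}$.

Given layer $r$, the neurons of the next layer are i.i.d. Multiply the arguments of
one of them at $x$ and $z$ by $\sqrt{6/k_0}/B_n$. The resulting pair is a sum of
$k_0+1$ independent centered vectors of length at most $c\,k_0^{-1/2}$, and its
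covariances are the values of $\hat\rho_r+2/k_0$. We compare it with a pair of
standard normal variables with correlation $\rho_r(x,z)$. That pair lies in the
positive quadrant with probability $\rho_{r+1}(x,z)/2$.

Smooth the indicator of the quadrant from above and from below on a scale
$t\le1$. This changes the normal probability by at most $ct$. For the smoothed
functions, Lindeberg's replacement of the summands by normal ones costs at most
$c\,t^{-3}k_0^{-1/2}$. Changing the covariances costs at most $c\,t^{-2}$ times
their largest difference. Optimizing over $t$, we see that the conditional
probability of the quadrant differs from $\rho_{r+1}(x,z)/2$ by at most
$c(\eta_r+k_0^{-1/2})^{1/4}$ in mean. For $r+1<L$ this gives
$\eta_{r+1}\le c(\eta_r+k_0^{-1/2})^{1/4}$. For $r+1=L$ it gives the same bound for
$|K^*-K|$. The claim follows by induction.

b) Let $\alpha=2^{1-L}\le1/2$. We have $1-\psi(1-t)\ge\sqrt{2t}/\pi$ for
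$t\in[0,1]$. Iterating this and using $2/\pi^2>1/5$, we get
\[
\frac{t^\alpha}5\le\sum_j\beta_j\big(1-(1-t)^j\big)\le n^4t+\sum_{j\ge n^4}\beta_j .
\]
For $t=(10n^4)^{-2}$ we have $n^4t=\sqrt t/10\le t^\alpha/10$. Hence
\[
\sum_{j\ge n^4}\beta_j\ge n^{-8\alpha}/100\ge n^{-\epsilon/8}/100 .
\]
Lemma~\ref{le6}~b) implies $0\le\rho(x,z)\le1-c\|x-z\|$. So for $j\ge n^4$ and
large $n$, the matrix of values of $\rho^j$ has ones on the diagonal and entries in
$[0,1/(2n)]$ elsewhere. Its eigenvalues are then at least $1/2$. The other terms in
(\ref{eq12}) are positive semidefinite, which proves b).
\eop

We also use Lemma 3.6 of Rudi, Canas and Rosasco (2013). Let $\Sigma$ be the second
moment operator of a random vector in the unit ball of a separable Hilbert space,
and let $\Sigma_n$ be its empirical version for $n$ independent copies. If
$\frac9n\log\frac n\delta\le t\le\|\Sigma\|$, then
$\Sigma+t\preceq2(\Sigma_n+t)$ with probability at least $1-\delta$. We apply this
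to $K_X\in H$ with $\delta=n^{-2}$ and $t=27(\log n)/n$. If $t>\|\Sigma\|$ we use
$\Sigma\preceq t$ instead, and on the exceptional event we use $\Sigma\preceq1$.
This gives a function $Z$ of the design such that
\begin{equation}
\label{eq13}
\|u\|_\mu^2\le2\|u\|_n^2+Z\|u\|_H^2\quad(u\in H),
\qquad\EXP Z\le c\,\frac{\log n}n .
\end{equation}

\noindent
\textbf{Proof of Theorem \ref{th3}.} Here $\gamma=1/2$ and $n/2\le T\le n^{5/4}$.
We take $\tau=T$ and write $U=U_{t_n}$.

In the \emph{first step of the proof} we show that for all data in
$\Omega\times[-1,1]$ and all $x\in\Omega$
\begin{equation}
\label{eq14}
\EXP|m_n(x)-(U\bY)(x)|^2\le c\,n^{-7},
\end{equation}
where the expectation is over $\bc^{(0)}$. We have $\Lambda\le c\,k_0^{3L-1}$, so
$12\Lambda^2T^2/k_n^2\le n^{-6}$ for large $n$. Lemma~\ref{le6}~a) and
Lemma~\ref{le7}~a) give $\EXP\Delta(x)^2\le c\,n^{-12}$. Lemma~\ref{le5} with
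$\hat K$ in place of $K$ shows that $|m_n|\le4T$ always holds. By (\ref{eq8}),
$|U\bY|\le2T$. If $T\|\Delta\|_n>1/2$ we use these two bounds, and otherwise we use
Lemma~\ref{le5} for $K$. In both cases
\[
|m_n(x)-(U\bY)(x)|\le12T^2(\Delta(x)+\|\Delta\|_n),
\]
which implies (\ref{eq14}).

In the \emph{second step} we prove a). Let $\bar\bY$ be the orthogonal projection
of $\bY$ onto the space of vectors $y$ with $y_i=y_j$ whenever $X_i=X_j$. The
difference of the two empirical risks in a) equals $\|m_n-\bar\bY\|_n^2$. The matrix
$\bK$ vanishes on the orthogonal complement of this space. On the space itself its
eigenvalues are at least $c\,n^{-1-\epsilon/8}$, by Lemma~\ref{le7}~b). Hence
\[
\|U\bY-\bar\bY\|_n=\|\bM^{t_n}\bar\bY\|_n\le\exp(-c\,n^{\epsilon/8}).
\]
By (\ref{eq14}) and Markov's inequality, $\|m_n-U\bY\|_n\le1/n$ with probability at
least $1-c\,n^{-5}$. This proves a).

In the \emph{third step} we bound the contribution of the noise. By (\ref{eq8}) and
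(\ref{eq13}),
\begin{equation}
\label{eq15}
\|Uy\|_\mu^2\le(2+ZT)\|y\|_n^2\quad(y\in\R^n),
\qquad\EXP\{2+ZT\}\le c\,n^{\epsilon/2}.
\end{equation}
So for $\|g\|_\mu\le1$ the squared coefficients of the linear form
$y\mapsto\langle Uy,g\rangle_\mu$ sum to at most $(2+ZT)/n$. Conditioning on the
design gives
\begin{equation}
\label{eq16}
\W(U\xi)\le c\,n^{\epsilon/2-1}.
\end{equation}

In the \emph{fourth step} we bound the bias. Apply Lemma~\ref{le4} with
$h=n^{-1/(d+1)}$ and $\bar p=\min\{p,(1-\epsilon/2)s\}$. By (\ref{eq12}) and
Lemma~\ref{le6}~b), $K\succeq cK_0$, so $\|m_h\|_H^2\le c\,nh^{2\bar p}$. Let
$\Sigma_nu=\frac1n\sum_iu(X_i)K_{X_i}$. The function $u=m_h-Um_h$ equals
$(1-\gamma\Sigma_n)^{t_n}m_h$. Therefore
\[
\|u\|_H\le\|m_h\|_H\quad\mbox{and}\quad
\|u\|_n^2=\langle u,\Sigma_nu\rangle_H\le\|m_h\|_H^2/T .
\]
By (\ref{eq13}), $\EXP\|u\|_\mu^2\le c\,h^{2\bar p}\log n$. Applying (\ref{eq15})
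to $m-m_h$, we conclude
\begin{equation}
\label{eq17}
\EXP\|Um-m\|_\mu^2\le c\,n^{\epsilon/2}h^{2\bar p}
\le c\,n^{\epsilon-\min\{1,2p/(d+1)\}}.
\end{equation}
Now b) follows from (\ref{eq14}), (\ref{eq16}) and (\ref{eq17}).
\eop

\subsection{Proof of Corollary \ref{co1}}

In the \emph{first step of the proof} we show, in the setting of
Theorem~\ref{th1}~a), that
\begin{equation}
\label{eq18}
\EXP\|I_nm-m\|_\mu^2\le c\,(\log n)\,n^{-\min\{1,2p/d\}}.
\end{equation}
Add an independent point $X_{n+1}$, define the $r_i$ for these $n+1$ points, and
write $I_{n+1}m=\sum_iw_iK_{X_i}$. With $h_i=r_i$ we have
$w_i=\langle I_{n+1}m,\varphi_i\rangle_H$. Let $\bar p$, $h$ and $m_h$ be as in the
proof of Theorem~\ref{th1}. Lemma~\ref{le2} and exchangeability give
\begin{align*}
\EXP\|I_nm-m\|_\mu^2&\le\frac cn\,\EXP\sum_iw_i^2r_i^2
\le\frac cn\,\EXP\Big\{\max_ir_i\cdot\|I_{n+1}m\|_H^2\Big\}\\
&\le\frac{c\,h^{2\bar p}}n\,
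\EXP\Big\{\max_ir_i\cdot\Big(h^{-d-1}+\sum_ir_i^{-1}\Big)\Big\}.
\end{align*}
For $t\le1$ we have $\PROB\{r_i>t\}\le e^{-nt^d/A}$ and
$\PROB\{r_i\le t\}\le c\,nt^d$. Hence $\EXP\max_ir_i^3\le c(h\log n)^3$ and, since
$d\ge2$, $\EXP r_i^{-3/2}\le c\,h^{-3/2}$. H\"older's inequality yields
(\ref{eq18}).

In the \emph{second step} we write $(m_n-m)1_{E_n}=b+W$. In case a) we set
$W=1_{E_n}I_n\xi$. In case b) we let $E_n$ be the sure event and set $W=U\xi$. Put
$\epsilon=0$ in case a). We claim
\begin{equation}
\label{eq19}
\EXP\|b\|_\mu^2\le c\,n^{\epsilon-2p/(2p+d)},\qquad
\W(W)\le c\,n^{\epsilon-1},\qquad
\sup_{x\in\Omega}\EXP W(x)^2\le c\,n^{5/4}.
\end{equation}
In case a) the first two bounds follow from (\ref{eq11}), (\ref{eq18}) and
(\ref{eq7}). In case b) they follow from (\ref{eq14}), (\ref{eq17}), (\ref{eq16})
and $2p+d\ge d+1$. By (\ref{eq10}) and (\ref{eq8}), respectively, the squared
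coefficients of $W(x)$ as a linear form in $\xi$ sum to at most $\tau/n$. This
gives the third bound.

In the \emph{third step} we bound the error at the unlabeled points. Let
$\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the empirical inner product and
norm of $X_1',\dots,X_N'$, and let $\Pi$ be the corresponding projection onto $V$.
Set $D=\dim V\le c\,n^{d/(2p+d)}$. On $E_n$,
\[
\|\hat m_n-m\|_N\le\|\Pi m-m\|_N+\|b\|_N+\|\Pi W\|_N .
\]
The first term is at most $c\,n^{-p/(2p+d)}$ by Taylor's formula, and
$\EXP\|b\|_N^2=\EXP\|b\|_\mu^2$.

For the last term, regard $W(x)$ as a vector in the Hilbert space of square
integrable functions of the data and $\bc^{(0)}$. Set
\[
\Gamma=\int W(x)\otimes W(x)\,\mu(dx),\qquad
\Gamma_N=\frac1N\sum_{j=1}^NW(X_j')\otimes W(X_j').
\]
The map $g\mapsto\langle W,g\rangle_\mu$ composed with its adjoint is $\Gamma$, so
$\|\Gamma\|=\W(W)$. In the same way, given the $X_j'$, the conditional mean of
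$\langle W,g\rangle_N^2$ is at most $\|\Gamma_N\|\,\|g\|_N^2$. The Hilbert--Schmidt
norm of $\Gamma_N-\Gamma$ has second moment at most
$\sup_x(\EXP W(x)^2)^2/N$. Summing over an orthonormal basis of $V$ with respect to
$\langle\cdot,\cdot\rangle_N$, we get from (\ref{eq19})
\[
\EXP\|\Pi W\|_N^2\le D\cdot\EXP\|\Gamma_N\|
\le c\,D\big(n^{\epsilon-1}+n^{5/4}N^{-1/2}\big)\le c\,n^{\epsilon-2p/(2p+d)}.
\]

In the \emph{fourth step} we pass to $\mu$. Let $f$ range over the functions in $V$
truncated to $[-1,1]$. The uniform law of large numbers for classes of VC dimension
at most $D+1$ (Gy\"orfi et al.\ (2002), Theorems 9.1, 9.4 and 9.5) gives
\[
\EXP\sup_f\big|\|f-m\|_\mu^2-\|f-m\|_N^2\big|\le c\sqrt{D(\log N)/N}\le c/n .
\]
Together with the third step this proves both parts.
\eop

\subsection{Proof of Theorem \ref{th4}}

We may assume that the worst-case $L_2$ risk is finite. Let $M\in\N$ and $D=M^d$.
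Fix a smooth function with support in $(0,1)^d$ and $L_2$ norm one. Rescale it to
each of the $D$ cubes of side $1/M$ in $\Omega$, keeping the norm, to obtain
orthonormal functions $g_1,\dots,g_D$. There is $c_0>0$, independent of $M$, such
that for $a=c_0M^{-p-d/2}$ and all $\vartheta\in[-a,a]^D$ the function
$m_\vartheta=\sum_j\vartheta_jg_j$ is $(p,C)$-smooth and bounded by $1/2$. Let $X$
be uniform on $\Omega$, and let $Y\in\{-1,1\}$ have regression function
$m_\vartheta$.

Set $\Psi_j(\vartheta)=\EXP_\vartheta\langle m_n,g_j\rangle_\mu$. The likelihood
ratio with respect to $\vartheta=0$ is $\prod_i(1+Y_im_\vartheta(X_i))$, so
$\Psi_j$ is a polynomial. Testing with the unit vectors in the span of the $g_j$
shows $\|\Psi(\vartheta)-\vartheta\|^2\le\omega$. The density
$f(\vartheta)=\prod_ja^{-1}\cos^2(\pi\vartheta_j/(2a))$ on $[-a,a]^D$ satisfies
$\int\|\nabla f\|^2/f=\pi^2D/a^2$. Integration by parts and the Cauchy--Schwarz
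inequality give
\[
\Big|\int\sum_j\partial_j\Psi_j\cdot f\,d\vartheta-D\Big|
=\Big|\int(\Psi(\vartheta)-\vartheta)^T\nabla f\,d\vartheta\Big|
\le\frac{\pi\sqrt{\omega D}}a=D\cdot\frac{\pi\sqrt\omega M^p}{c_0}.
\]
Take $\omega_0=(c_0/(2\pi))^2$ and $M=\lfloor(\omega_0/\omega)^{1/(2p)}\rfloor$.
Then the right-hand side is at most $D/2$. So some $\vartheta$ satisfies
$\sum_j\partial_j\Psi_j(\vartheta)\ge D/2$, and hence
$\sum_j(\partial_j\Psi_j(\vartheta))^2\ge D/4$.

The Fisher information of the sample for $\vartheta_j$ is
$n\int g_j^2/(1-m_\vartheta^2)\,dx\le4n/3$. By the inequalities of Bessel and of
Cram\'er and Rao,
\[
\EXP_\vartheta\|m_n-m_\vartheta\|_\mu^2
\ge\sum_j\operatorname{Var}_\vartheta\langle m_n,g_j\rangle_\mu
\ge\frac{3D}{16n}\ge c\cdot\frac{\omega^{-d/(2p)}}n .
\]
\eop

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

Agarwal, N., Awasthi, P., and Kale, S. (2021). A deep conditioning treatment of
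neural networks. \emph{ALT}. arXiv:2002.01523.

Belkin, M., Rakhlin, A., and Tsybakov, A. B. (2019). Does data interpolation
contradict statistical optimality? \emph{AISTATS}.

Bickel, P. J., and Ritov, Y. (2003). Nonparametric estimators which can be
``plugged-in''. \emph{Ann. Statist.} 31.

Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in
low dimensions. \emph{COLT}.

Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable
programming. \emph{NeurIPS}.

Cho, Y., and Saul, L. K. (2009). Kernel methods for deep learning. \emph{NIPS}.

Dang, H., Patil, P., and Rinaldo, A. (2026). Prediction-only distillation in linear
and logistic regression. arXiv:2607.15450.

Derumigny, A., and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance
trade-off. \emph{Ann. Statist.} 51.

Dupont, T., and Scott, R. (1980). Polynomial approximation of functions in Sobolev
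spaces. \emph{Math. Comp.} 34.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer.

Haas, M., Holzm\"uller, D., von Luxburg, U., and Steinwart, I. (2023). Mind the
spikes: Benign overfitting of kernels and neural networks in fixed dimension.
\emph{NeurIPS}. arXiv:2305.14077.

Haj{\l}asz, P. (1999). Pointwise Hardy inequalities. \emph{Proc. Amer. Math. Soc.}
127.

Hirshberg, D. A., Maleki, A., and Zubizarreta, J. R. (2019). Minimax linear
estimation of the retargeted mean. Preprint.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence
and generalization in neural networks. \emph{NeurIPS}.

Kaplun, G., Malach, E., Nakkiran, P., and Shalev-Shwartz, S. (2022). Knowledge
distillation: Bad models can be good role models. \emph{NeurIPS}.

Karvonen, T., Kanagawa, M., and S\"arkk\"a, S. (2019). On the positivity and
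magnitudes of Bayesian quadrature weights. \emph{Stat. Comput.} 29.

Kohler, M. (2025). On the rate of convergence of an over-parametrized deep neural
network regression estimate learned by gradient descent. arXiv:2504.03405.

Kohler, M., and Krzy\.zak, A. (2019). Over-parametrized deep neural networks do not
generalize well. arXiv:1912.03925.

Krieg, D., and Sonnleitner, M. (2024). Random points are optimal for the
approximation of Sobolev functions. \emph{IMA J. Numer. Anal.} 44.

Liang, T., and Tran-Bach, H. (2022). Mehler's formula, branching process, and
compositional kernels of deep neural networks. \emph{J. Amer. Statist. Assoc.} 117.

Nakkiran, P., and Bansal, Y. (2020). Distributional generalization: A new kind of
generalization. arXiv:2009.08092.

Rakhlin, A., and Zhai, X. (2019). Consistency of interpolation with Laplace kernels
is a high-dimensional phenomenon. \emph{COLT}.

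Rudi, A., Canas, G. D., and Rosasco, L. (2013). On the sample complexity of
subspace learning. \emph{NIPS}.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric
regression. \emph{Ann. Statist.} 10.

Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University
Press.
\endgroup

\end{document}
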